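# NO EXCHANGEABLY WEIGHTED BOOTSTRAP IS SECOND-ORDER ACCURATE FOR THE ONE-SIDED KOLMOGOROV–SMIRNOV STATISTIC

Claude

*Autonomous unpublished manuscript*

Hall and Mammen showed that, under moment assumptions, two simple conditions on exchangeable resampling weights give second-order accuracy for the mean. We show that no choice of weights does the same for the one-sided Kolmogorov–Smirnov statistic of a continuous population. For every $n\ge2$, the resampling distribution function is at uniform distance at least $cn^{-1/2}$ from the true one, where $c>0$ is absolute. The weights may be signed, may lack moments, and may depend on $n$ and on the data, provided they are exchangeable given the data. The classical bootstrap attains this order. The proof rests on two results about the maximum of randomly permuted partial sums: an expansion for expectations of smooth functions, and an inequality for the lower tail.

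*AMS subject classifications.* Primary 62G09; secondary 62G15, 60G09.
*Key words and phrases.* Bootstrap, confidence band, exchangeable weights, lower bound, overshoot, second-order accuracy.

## 1. Introduction.

Many resampling methods amount to placing random weights on the observations. The weights are multinomial in Efron's (1979) bootstrap, Dirichlet in Rubin's (1981) Bayesian bootstrap, independent in the wild bootstrap, and a random permutation of a fixed vector in the generalized jackknife. Mason and Newton (1992) and Præstgaard and Wellner (1993) proved that mild conditions on exchangeable weights ensure consistency, for the mean and for the whole empirical process.

The second-order theory was developed by Hall and Mammen (1994). They defined a resampling scheme for general functionals and analysed it for the mean and the Studentized mean. Under moment assumptions, the cumulants are reproduced with error $o(n^{-1/2})$ exactly when the weights have variance $1+o(n^{-1/2})$ and third central moment $1+o(1)$. Barbe and Bertail (1995) and Owen (2025) have studied how to use the freedom that remains.

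Less is known about the empirical process. Strong approximations with error of order $n^{-1/2}\log n$ are available for multinomial weights [Csörgő, Horváth and Kokoszka (2000)] and for light-tailed independent weights [Horváth, Kokoszka and Steinebach (2000)]. Maillard and Saumard (2026) give concentration inequalities. In simulations of bands for a cumulative hazard, Lin, Rempala, Kenah and Lin (2026) found that the exchangeable bootstrap maximum tends to be too small. We know of no earlier lower bound that applies to all weights.

This paper asks whether some choice of weights extends second-order accuracy to the empirical process. The answer is no, and the failure occurs already for the statistic behind a one-sided confidence band.

Let $X_1,\dots,X_n$ be a random sample from a continuous distribution function $F$, with empirical distribution function $F_n$. Let $N_1,\dots,N_n$ be real random variables, exchangeable given the sample, with average $\bar N$. Hall and Mammen's random measure has distribution function $F_n^*(x)=n^{-1}\sum(N_i+1-\bar N)I(X_i\le x)$. Put

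$$D=n^{1/2}\sup_x\{F_n(x)-F(x)\},\qquad D^*=n^{1/2}\sup_x\{F_n^*(x)-F_n(x)\}.$$

Writing $P^*$ and $E^*$ for probability and expectation given the sample, we prove that

$$\Delta\equiv\sup_x|P^*(D^*\le x)-P(D\le x)|\ge cn^{-1/2}.\tag{1.1}$$

Since $D$ is a pivot, resampling from any continuous estimate of $F$ is exact. The error in (1.1) is therefore caused by the weighting alone.

Its source is as follows. The empirical process has $n$ jumps and a drift, and its maximum falls short of that of a Brownian bridge by about $1/(6\sqrt n)$. A resampled process has at most $n$ jumps and no drift. When its jumps are small and have the correct variance, the shortfall is at least about $1/(\pi\sqrt n)$. It remains to show that the difference cannot be repaired by a random scale or by occasional large weights. That step is essential, because for the two-sided statistic such a repair exists (Example 3).

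Several tools come from earlier work. Corrections to Brownian approximations by an overshoot constant, and integral formulae like (2.2) below, were developed for random walks by Siegmund (1979). The constant $1/6$ goes back to Smirnov (1944). We represent the maximum by Spitzer's (1956) combinatorial lemma; see also Abramson and Pitman (2011). González Cázares and Mijatović (2022) combined a similar representation with Gaussian approximation for Lévy processes. The limit processes in Section 3.4 are those of Kallenberg (1973). Correcting a Brownian harmonic function, as in Section 3.3, is a familiar device for random walks [e.g., Denisov and Wachtel (2015)].

## 2. Methods and theory.

**2.1. *Summary.*** Section 2.2 states the lower bound, and Section 2.3 gives the two results on which it depends. Section 2.4 compares particular schemes and shows that the order in (1.1) is attained. Section 2.5 treats coverage. Proofs are collected in Section 3. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

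**2.2. *A lower bound for general resampling schemes.*** Define the scale and shape of the weights by

$$s^2=n^{-1}\sum_{i=1}^n(N_i-\bar N)^2,\qquad a_i=\frac{N_i-\bar N}{s\sqrt n}.$$

Then $\sum a_i=0$ and $\sum a_i^2=1$. If $s=0$, let $a$ be any vector with these properties. Put $L=L(a)=\sum|a_i|^3$, so that $n^{-1/2}\le L\le1$.

**THEOREM 2.1.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, every continuous $F$ and all weights that are exchangeable given the sample, with probability $1$,*

$$\Delta\ \ge\ c\,E^*\big[L+\min\{(s-1)^2,1\}\big]\ \ge\ cn^{-1/2}.$$

The proof uses compactness and does not give a numerical value for $c$.

**2.3. *Maxima of permuted sums.*** Let $a\in\mathbb R^n$ be any fixed vector with $\sum a_i^2=1$. With $U_1,\dots,U_n$ independent and uniform on $[0,1]$, put

$$Y_a(t)=\sum_{i=1}^na_i\{I(U_i\le t)-t\},\qquad M(a)=\sup_{0\le t\le1}Y_a(t).\tag{2.1}$$

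If every $a_i=n^{-1/2}$, then $M(a)$ has the law of $D$. If $\sum a_i=0$, then $M(a)$ is the largest partial sum of the $a_i$ taken in random order. By exchangeability, the conditional law of $D^*$ is the mixture of the laws of $sM(a)$ over the conditional law of $(s,a)$.

Let $B$ be a Brownian bridge and $K=\sup B$, so that $P(K\le y)=1-e^{-2y^2}$. Define

$$\Psi(t)=\sum_{j=1}^n(1+ita_j-e^{ita_j}),\qquad b(a)=-\frac1\pi\int_0^\infty\log\left|\frac{2\Psi(t)}{t^2}\right|\frac{dt}{t^2}.\tag{2.2}$$

**THEOREM 2.2.** *Let $a\in\mathbb R^n$ satisfy $\sum a_i^2=1$.*

(i) *If the derivatives of $\psi$ of orders $1$ to $6$ are bounded in absolute value by $\Lambda$, then*

$$\big|E\psi\{M(a)\}-E\psi(K)+b(a)E\psi'(K)\big|\le C\Lambda L^{41/40}.$$

(ii) *We have $L/32\le b(a)\le CL$. If $\sum a_i=0$, then $b(a)\ge1/(\pi\sqrt n)$. If every $a_i=n^{-1/2}$, then $b(a)=1/(6\sqrt n)$.*

No nonlattice condition is required. The next inequality has an error proportional to $P(K\le y)$ as $y\to0$, which is what lets us handle large weights.

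**THEOREM 2.3.** *If $\sum a_i=0$ and $\sum a_i^2=1$, then for all $y>0$,*

$$P\{M(a)\le y\}\ge1-e^{-2y^2}-CL\min(y^2,y^{-2}).$$

**2.4. *Comparison of particular schemes.*** We use Smirnov's (1944) result that $P(D\le x)=P(K\le x)+O(n^{-1/2})$ uniformly in $x$.

EXAMPLE 1 (Bootstrap). Let $G_n$ be a uniform empirical distribution function. Then $D^*$ has the law of $n^{1/2}\max_k\{G_n(k/n)-k/n\}$, which is within $n^{-1/2}$ of $n^{1/2}\sup_t\{G_n(t)-t\}$. Hence $\Delta\le Cn^{-1/2}$. The best error attainable by exchangeable weights is thus of exact order $n^{-1/2}$.

EXAMPLE 2 (Smaller resamples). Draw $m\le n$ values with replacement, and let $N_i$ be $(n/m)^{1/2}$ times the number of appearances of $X_i$. The same comparison gives $\Delta\le Cm^{-1/2}$. If $m\le n/2$, the observations drawn carry at least one third of $\sum a_i^2$, so $L\ge cm^{-1/2}$. By Theorem 2.1, $\Delta$ is of exact order $m^{-1/2}$ for all $m\le n$.

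EXAMPLE 3 (Two large weights). Let $T$ be an independent copy of $n^{1/2}\sup|F_n-F|$. Give two randomly chosen observations the weights $1\pm n^{1/2}T$, and the others weight $1$. Then $n^{1/2}\sup|F_n^*-F_n|=T$. This degenerate scheme is exact for the two-sided statistic, so Theorem 2.1 has no two-sided version without restrictions on the weights.

**2.5. *Consequences for coverage.*** Suppose that the weights are independent of the data, and let $x_\alpha$ be the $\alpha$-quantile of $D^*$. The lower confidence band $F_n-n^{-1/2}x_\alpha$ has coverage $P(D\le x_\alpha)$. Taking $\alpha$ just below or just above $P^*(D^*\le x)$, we obtain

$$\sup_{0<\alpha<1}|P(D\le x_\alpha)-\alpha|\ge\Delta\ge cn^{-1/2}.$$

For regular weights the error also has a definite direction.

**COROLLARY 2.1.** *Suppose that the weights are exchangeable and independent of the data, that $E(N_1-\bar N)^4=O(1)$, and that $E(s^2-1)$ and $E\{(s^2-1)^2\}$ are $o(n^{-1/2})$. Then, for every bounded $\psi$ with six bounded derivatives,*

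$$E\psi(D)-E\psi(D^*)=n^{-1/2}\big(\beta_n-\tfrac16\big)E\psi'(K)+o(n^{-1/2}),$$

*where $\beta_n=n^{1/2}Eb(a)\ge1/\pi$.*

The assumptions follow from Hall and Mammen's conditions (B: $m$)–(D: $m$) for $m\le4$, together with their condition on the variance. The skewness of the weights is unrestricted.

The left-hand side equals $\int\psi'(x)\{P(D^*\le x)-P(D\le x)\}\,dx$. Take $\psi'\ge0$ supported in a given interval of $(0,\infty)$. For large $n$ that interval must contain a point $x$ such that the band of nominal level $P(D^*\le x)$ undercovers by at least

$$\{\pi^{-1}-\tfrac16-o(1)\}\,4xe^{-2x^2}n^{-1/2}.$$

We do not claim that $1/\pi$ is the best constant.

## 3. Proofs of Theorems 2.1–2.3.

Auxiliary notation is local to each of Sections 3.2–3.4.

**3.1. *A representation of the maximum.*** Divide $[0,1]$ into consecutive intervals $I_1,I_2,\dots$ by repeatedly cutting off an independent uniform fraction of what remains. Their lengths $p=(p_j)$ satisfy $Ep_j^{1/2}=(2/3)^j$. Write $Y(I_j)$ for the increment over $I_j$ of an independent process $Y$. If $Y$ is $Y_a$, $B$ or a Brownian motion, then

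$$\big(\sup Y,\ Y(1)\big)\overset d=\Big(\sum_jY(I_j)^+,\ \sum_jY(I_j)\Big).\tag{3.1}$$

Indeed, by Spitzer (1956), the largest partial sum of $x_1,\dots,x_N$ in random order, the empty sum included, has the law of $\sum_{\mathcal C}(\sum_{i\in\mathcal C}x_i)^+$. Here $\mathcal C$ runs over the cycles of a uniform permutation. Apply this to the exchangeable increments of $Y$ over $N$ equal intervals. In order of least elements, each cycle length is uniform on the values still possible, so the lengths divided by $N$ converge in law to $p$. The $j$th term has mean at most $2^{-(j-1)/2}$ for all $N$. Letting $N\to\infty$ gives (3.1). When $Y(1)=0$, it shows that $\sup Y$ has the law of $\frac12\sum|Y(I_j)|$.

The sequence $p$ is invariant under size-biased reordering [Pitman (2006), Chapter 3]. Put $p^{(j)}=(p_k/(1-p_j))_{k\ne j}$. If $H$ does not depend on the order of its second argument, it follows that

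$$E\sum_jH(p_j,p^{(j)})=\int_0^1EH(u,p)\,\frac{du}u,\tag{3.2}$$

subject to absolute convergence.

**3.2. *Proof of Theorem 2.2.*** Note that $\max|a_i|\le L^{1/3}$ and $L^2\le\sum a_i^4\le L^{4/3}$. Put $\lambda=1+\log(1/L)$ and $\delta(u)=E|B(u)|-E|Y_a(u)|$.

**LEMMA 3.1.** *We have $|b(a)|\le CL$,*

$$|\delta(u)|\le C\min\big[u^{1/2},\ L,\ L^{4/3}\{u(1-u)\}^{-1/2}\big],\qquad\frac12\int_0^1\delta(u)\frac{du}u=b(a)+O(L^{7/6}).$$

PROOF. Put $v=u(1-u)$, and let $\varphi_u=\prod\varphi_{u,j}$ be the characteristic function of $Y_a(u)$. Then

$$\delta(u)=\frac2\pi\int_0^\infty\{\operatorname{Re}\varphi_u(t)-e^{-vt^2/2}\}\frac{dt}{t^2}.$$

For all $v>0$, define $\delta_0(v)$ by the same formula with $e^{-v\Psi}$ in place of $\varphi_u$. The three characteristic functions belong to centred laws of variance $v$. Hence both integrals converge absolutely and are $O(v^{1/2})$.

Let $R=\operatorname{Re}\Psi$. Each of the three functions is a product whose $j$th factor has modulus at most $\exp\{-v(1-\cos ta_j)\}$, so each is bounded by $e^{-vR}$. For $|t|\le1/L$ we have $R(t)\ge t^2/3$. Moreover, $R^{1/2}$ is even and subadditive. If $t_0$ minimizes $R$ on an interval of length $1/L$, then on that interval $R(t)\ge R(t-t_0)/4\ge(t-t_0)^2/12$. Summing over such intervals gives

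$$\int_{1/L}^\infty e^{-vR(t)}\frac{dt}{t^2}\le C\min(L,\ L^2v^{-1/2}).\tag{3.3}$$

Now let $0<t\le1/L$. The difference $\varphi_{u,j}-e^{-va_j^2t^2/2}$ is $O(v|a_jt|^3)$, and its real part is $O(va_j^4t^4)$. Replacing the factors one at a time gives

$$|\varphi_u-e^{-vt^2/2}|\le CvLt^3e^{-vt^2/3}.$$

Making the same replacement within each term of that telescoping sum gives

$$|\operatorname{Re}\varphi_u-e^{-vt^2/2}|\le C(vL^{4/3}t^4+v^2L^2t^6)e^{-vt^2/3}.$$

With (3.3), these prove the bounds on $\delta$. Similarly, since $|\operatorname{Im}\Psi|\le Lt^3$,

$$|\operatorname{Re}e^{-v\Psi}-e^{-vt^2/2}|\le\{v(t^2/2-R)+v^2L^2t^6\}e^{-vt^2/3}.\tag{3.4}$$

Therefore $|\delta_0(v)|\le CL^{4/3}v^{-1/2}$.

Consider $\frac12\int_0^\infty\delta_0(v)\,dv/v$ as a double integral. For $v\le L^2$ use the bound $O(v^{1/2})$. For $v>L^2$ use (3.3), (3.4) and $\int_0^\infty(t^2/2-R)t^{-4}dt=CL$. The integral of the absolute value is then at most $CL$. By Fubini's theorem and Frullani's formula, the double integral equals $b(a)$.

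To compare $\delta$ with $\delta_0$, we may assume that $u_0=L^{1/3}\le1/4$. Put $Q(x)=e^{ix}-1-ix$ and $x=ta_j$. For $u\le u_0$,

$$\varphi_{u,j}-e^{vQ(x)}=(1-u)Q(-ux)+uQ\{(1-u)x\}-vQ(x)+O\{v^2|Q(x)|^2\}.$$

This is $O(u^2x^2)$. It is also $O(u^2|x|^3)$, because the quadratic terms cancel. The first bound gives $|\varphi_u-e^{-v\Psi}|\le C\min(u^2t^2,1)$ for all $t$. The second gives $|\varphi_u-e^{-v\Psi}|\le Cu^2Lt^3e^{-vt^2/3}$ for $t\le1/L$. With (3.3),

$$|\delta(u)-\delta_0(v)|\le C\min(u,\ uL+L^2u^{-1/2}).$$

The integral of this against $du/u$ over $(0,u_0)$ is $O(L^{4/3})$. So is the error in replacing $du/u=\{1+O(v)\}dv/v$ by $dv/v$. The remaining parts of the integrals of $\delta$ and $\delta_0$ are $O(L^{4/3}u_0^{-1/2})=O(L^{7/6})$. □

PROOF OF THEOREM 2.2(ii). Let $A$ take the value $a_j$ with probability $a_j^2$. Let $V$ be independent of $A$, with density $2(1-v)$ on $[0,1]$. Then $g(t)=2\Psi(t)/t^2$ is the characteristic function of $AV$. Since $-\log|g|\ge(1-|g|^2)/2$,

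$$b(a)\ge\tfrac14E|AV-A'V'|\ge\tfrac14E|A|\inf_xE|V-x|\ge L/32,$$

where $(A',V')$ is an independent copy. The upper bound is in Lemma 3.1.

If $\sum a_j=0$, then $|\Psi|\le2n$ and $|g(t)|\le\min(1,4n/t^2)$. Hence

$$b(a)\ge\frac1\pi\int_{2\sqrt n}^\infty\log\Big(\frac{t^2}{4n}\Big)\frac{dt}{t^2}=\frac1{\pi\sqrt n}.$$

If every $a_j=n^{-1/2}$, then $g(t)=g_1(t/\sqrt n)$, where $g_1(t)=(2i/t)\int_0^1(1-e^{itv})\,dv$. For $t\ne0$ in the closed upper half-plane, the last integral has positive real part, and it tends to $1$ as $|t|\to\infty$. So $\log g_1$ is analytic there, grows logarithmically, and equals $it/3+O(t^2)$ near $0$. Integrating around the half-plane, indented at $0$, gives $\int_{-\infty}^\infty t^{-2}\log|g_1|\,dt=-\pi/3$. Thus $b(a)=1/(6\sqrt n)$. □

For part (i) we need two normal approximations, obtained by a standard interpolation [compare Götze (1991)]. Let $p=(p_1,\dots,p_m)$ be a positive probability vector, and put $\eta=e_J-p$, where $P(J=j)=p_j$ and $e_j$ is the $j$th unit vector. Let $\eta_i=e_{J_i}-p$ be independent copies, and put $S=\sum a_i\eta_i$. Let $G$ be centred normal with the same covariance as $S$. We write $\|\cdot\|$ for the $\ell^1$ norm.

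**LEMMA 3.2.** *Let $f$ be Lipschitz with respect to $\|\cdot\|$.*

(i) *If its Lipschitz constant is $\Lambda$, then $|Ef(S)-Ef(G)|\le C\Lambda mL\lambda$.*

(ii) *If $f$ is even and its partial derivatives of orders $3$ to $6$ are bounded by $\Lambda$, then $|Ef(S)-Ef(G)|\le C\Lambda L^{4/3}$.*

PROOF. Work on the hyperplane $\sum x_j=0$. Put $f_\tau(x)=Ef(x+\tau^{1/2}G)$, $W=(1-\tau)^{1/2}S$ and $H(\tau)=Ef_\tau(W)$. Let $W_{i\theta}$ be $W$ with its $i$th summand multiplied by $\theta$. By the heat equation and Taylor's formula,

$$H'(\tau)=\frac{\sqrt{1-\tau}}2\sum_ia_i^3\int_0^1E\Big\{f_\tau'''(W_{i\theta})[\eta_i,\eta,\eta]-(1-\theta)f_\tau'''(W_{i\theta})[\eta_i,\eta_i,\eta_i]\Big\}d\theta.\tag{3.5}$$

(i) The density of $G$ is proportional to $\exp(-|x|_*^2/2)$, where $|x|_*^2=\sum x_j^2/p_j$. Two integrations by parts give $|f_\tau'''(x)[y,z,z]|\le2\Lambda\|y\|\,|z|_*^2/\tau$. Since $\|\eta\|\le2$ and $E|\eta|_*^2=m-1$, we have $|H'(\tau)|\le C\Lambda mL/\tau$. Integrate over $[L^2,1]$, and use $|H(L^2)-H(0)|\le2\Lambda m^{1/2}L$.

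(ii) Replacing $W_{i\theta}$ by $W_{i0}$ in (3.5) costs $O(\Lambda\sum a_i^4)$. The first term then has mean zero. The second involves $Eq(W_{i0})$, where $q(x)=Ef_\tau'''(x)[\eta,\eta,\eta]$ is odd. We have $Eq(W_{i0})=Eq(W)+O(\Lambda|a_i|)$. Applying (3.5) to $q$ gives

$$Eq(W)=Eq\{(1-\tau)^{1/2}G\}+O(\Lambda L)=O(\Lambda L).$$

Hence $|H'(\tau)|\le C\Lambda(\sum a_i^4+L^2)$. □

PROOF OF THEOREM 2.2(i). We may take $\Lambda=1$ and $L$ small. Put $m=\lceil5\lambda\rceil$ and $h=L^{1/18}$. Call a term negligible if it is $O(Lh^{1/2}\lambda^4)$. Such terms are $O(L^{41/40})$.

Merge $I_m,I_{m+1},\dots$ into one interval. This changes the expectations given by (3.1) by $O(L^2)$. Given the resulting $m$ lengths, the increments of $Y_a$ and $B$ are distributed as $S$ and $G$. We must therefore compare $Ef(S)$ with $Ef(G)$, where $f(x)=\psi(\|x\|/2)$.

The event that some length exceeds $1-h^{1/2}$ has probability at most $2h^{1/2}$. By Lemma 3.2(i) its contribution is negligible. Fix lengths outside this event.

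Let $|x|_h=h\kappa(x/h)$, where $\kappa$ is a fixed smooth, even, convex function equal to $|x|$ for $|x|\ge1$. The function $k(x)=|x|-|x|_h$ vanishes outside $[-h,h]$, is bounded by $h$, and has Lipschitz constant $1$. Put $f_0(x)=\psi(\frac12\sum|x_j|_h)$. Then

$$f(x)=f_0(x)+\tfrac12\tilde g(x)\sum_jk(x_j),\qquad\tilde g(x)=\int_0^1\psi'\Big\{\tfrac12\|x\|-\tfrac\theta2\sum_jk(x_j)\Big\}d\theta.$$

By Lemma 3.2(ii), the contribution of $f_0$ is $O(h^{-5}L^{4/3})=O(Lh)$.

Define $\pi_jx$ by deleting the $j$th coordinate of $x$ and adding $x_jp^{(j)}$ to the rest. Put $g_j(x)=\psi'(\|\pi_jx\|/2)$. Both $\tilde g$ and $g_j$ have Lipschitz constant at most $C$, and they differ by at most $Cmh$ where $|x_j|\le h$. Thus $\sum_j(\tilde g-g_j)k(x_j)$ has Lipschitz constant at most $Cm^2h$. By Lemma 3.2(i), we may replace $\tilde g$ by $g_j$ in the $j$th term with negligible error.

Fix $j$, and condition on the set $A=\{i:J_i=j\}$, which determines $S_j$. Then $\pi_jS=\sum_{i\notin A}a_i(e_{J_i}-p^{(j)})$ is a sum of independent centred vectors of the same type as before. Let $G^{(j)}$ be the normal vector associated with $p^{(j)}$, and put

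$$V=\sum_{i\notin A}a_i^2,\qquad\bar v=EV=1-p_j\ge h^{1/2},\qquad\gamma_j(v)=E\psi'(v^{1/2}\|G^{(j)}\|/2).$$

If $V\ge\bar v/2$, Lemma 3.2(i) gives $E\{g_j(S)\mid A\}=\gamma_j(V)+O(mL\lambda/\bar v)$. Expanding $\gamma_j$, and using boundedness when $V<\bar v/2$, we find in all cases that

$$E\{g_j(S)\mid A\}=\gamma_j(\bar v)+\gamma_j'(\bar v)(V-\bar v)+O\{mL\lambda/\bar v+m(V-\bar v)^2/\bar v^2\}.$$

Here $|\gamma_j'(\bar v)|\le C(m/\bar v)^{1/2}$ and $\operatorname{Var}V\le L^{4/3}$. Changing whether $i\in A$ moves $S_j$ by $|a_i|\le h$. Hence, by the Berry–Esseen theorem,

$$|\operatorname{Cov}\{V,k(S_j)\}|\le\sum_i|a_i|^3p_j(1-p_j)P(|S_j|\le2h)\le CLh.$$

It follows that

$$Eg_j(S)k(S_j)=\gamma_j(\bar v)Ek(S_j)+O(Lh^{1/2}\lambda^2).$$

The same identity holds exactly for $G$, because $\pi_jG$ is independent of $G_j$ and has the law of $\bar v^{1/2}G^{(j)}$. Also, Lemma 3.2(ii) applied to $|x_j|_h$ gives $Ek(S_j)-Ek(G_j)=-\delta(p_j)+O(Lh)$. So, up to negligible terms,

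$$Ef(S)-Ef(G)=-\tfrac12\sum_j\delta(p_j)\gamma_j(1-p_j).$$

Now average over the lengths. Since $|\delta|\le CL$, the excluded event may be restored on the right-hand side. Undoing the merger changes each $\gamma_j(1-p_j)$ with $j<m$ by at most $C\sum_{l\ge m}p_l^{1/2}$, and the terms with $j\ge m$ are controlled by $|\delta(u)|\le Cu^{1/2}$. These changes are negligible in mean. By (3.1) and (3.2), the average is then

$$-\frac12\int_0^1\delta(u)\,E\psi'\{(1-u)^{1/2}K\}\,\frac{du}u.$$

Replacing the expectation by $E\psi'(K)$ costs at most $C\int_0^1|\delta(u)|\,du=O(L^{4/3})$. Lemma 3.1 completes the proof. □

PROOF OF COROLLARY 2.1. The event $s\notin[\frac12,2]$ contributes $o(n^{-1/2})$ to $E\psi(D^*)$, to $Eb(a)$ and to $E(s^2-1)$. Off this event, apply Theorem 2.2 to $\psi(s\,\cdot)$ and expand $E\psi(sK)$ about $s^2=1$. The linear term has mean $o(n^{-1/2})$, and the remainder is $O\{(s^2-1)^2+L|s-1|+L^{41/40}\}$. Its mean is $o(n^{-1/2})$ because

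$$E\{L^2I(s\ge\tfrac12)\}\le16n^{-1}E(N_1-\bar N)^4.$$

Subtract the result from the expansion of $E\psi(D)$. □

**3.3. *Proof of Theorem 2.3.*** Consider real numbers $\xi_1,\dots,\xi_k$ and $d,r\ge0$ with $\sum\xi_i=d-r$. Let $q$ be the probability that no partial sum of the $\xi_i$, taken in random order, exceeds $d$. Thus $d$ and $r$ are the distances from the barrier at the two ends of the path. Put $v=\sum\xi_i^2$ and $\ell=\sum|\xi_i|^3$. If $v=0$, then $q=1$.

Conditioning on the first step gives $q=k^{-1}\sum q_i$. Here $q_i=0$ if $\xi_i>d$. Otherwise $q_i$ is the same probability with $\xi_i$ deleted and $d$ replaced by $d-\xi_i$.

Time reversal shows that $q$ is unchanged by $(\xi,d,r)\mapsto(-\xi,r,d)$. The next two lemmas are invariant under this map and under scaling. We prove both by induction on $k$, and at each step we may assume that

$$0<d\le r,\qquad v=1.\tag{3.6}$$

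In effect, the path is always revealed from the end nearer the barrier.

**LEMMA 3.3.** *Let $f(t)=t/12$ for $0\le t\le6$ and $f(t)=1-3/t$ for $t\ge6$. If $v>0$, then $q\ge f(dr/v)$.*

PROOF. For $x,t\ge0$,

$$f(x)\ge f(t)+f'(t)\{x-t-\tfrac13(x-t)^2\},\qquad xf'(x)\ge f'(t)(t-|x-t|).\tag{3.7}$$

For $x\ge t$, these follow from $|f''|\le f'/3$, $|(xf')'|=f'$ and the monotonicity of $f'$. Monotonicity also gives the second inequality for $x<t$. For the first, when $x<t$, the quantity $f(t)+f'(t)(x-t)-f(x)$ vanishes if $t\le6$ and equals $f'(t)(x-t)^2/x$ if $x\ge6$. If $x<6<t$, it equals

$$(1-6/t)\{1-x/12-x/(2t)\}\le(1-x/t)^2=\tfrac13f'(t)(x-t)^2.$$

Assume (3.6), and put $t=dr$. For $|\xi|\le1$ with $\xi\le d$, put $x=(d-\xi)r$. We claim that

$$f(x)+\xi^2xf'(x)\ge f(t)-rf'(t)\{\xi+(r-d)\xi^2\}.\tag{3.8}$$

If $r\le2$, then $t$ and $x$ lie where $f$ is linear, and (3.8) follows from $\xi\le r$. If $r>2$, it follows from (3.7) and $|\xi|\le r/2$.

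The function $u\mapsto f(x/u)$, given the value $1$ at $u=0$, is convex. So the left-hand side of (3.8) is at most $f\{x/(1-\xi^2)\}$. By induction, $q_i$ is at least the right-hand side of (3.8) at $\xi=\xi_i$, whenever $\xi_i\le d$. This remains true when $\xi_i>d$, because the right-hand side is nonpositive at $\xi=d$ and decreases thereafter. Finally, $\sum\{\xi_i+(r-d)\xi_i^2\}=0$. □

To sharpen this bound, put $\varepsilon=e^{-16}$ and

$$h(z)=z\{(1-\varepsilon)e^{-z}+\varepsilon(1+z)^{-2}\},\qquad\omega(d,r)=\omega_0+(r-d)^2+e^{-d-r}.$$

**LEMMA 3.4.** *There are absolute constants $\omega_0,A\ge1$ such that, if $v>0$ and $z=2dr/v$,*

$$q\ge W\equiv1-e^{-z}-A\ell v^{-3/2}\,\omega(dv^{-1/2},rv^{-1/2})\,h(z).$$

Theorem 2.3 follows on taking $d=r=y$ and $v=1$.

PROOF. Assume (3.6). Write $\omega=\omega(d,r)$, and put

$$\Theta_0=r(1+r)(1+z)^{-2},\qquad\Theta=\omega\Theta_0.$$

The constant $A$ is chosen last, and no other constant depends on it.

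*Step 1: a differential inequality.* Let $\mathcal L=\frac12\partial_d^2+(r-\frac d2)\partial_d+\frac r2\partial_r$. For a function $H$ of $z=2dr$ alone, $\mathcal LH=2r^2(H''+H')$. In particular, $\mathcal Le^{-z}=0$. We show that, for $\omega_0$ large enough,

$$(\mathcal L+\tfrac12)(\omega h)\le-c\Theta.\tag{3.9}$$

Put

$$g=-(h''+h')=(1-\varepsilon)e^{-z}+\varepsilon\frac{z^2-2z+3}{(1+z)^4}.$$

This lies between two positive multiples of $(1+z)^{-2}$, and $|h'|\le Cg$. Considering $z\le14$ and $z\ge14$ separately gives $zg\ge\frac34h$. Since $z\le2r^2$, we obtain $h\le\frac83r^2g$. Next, $\mathcal L(r-d)^2=1-(r-d)^2$ and $\mathcal Le^{-d-r}\le\frac12$. Therefore

$$(\mathcal L+\tfrac12)(\omega h)\le-\tfrac23\omega r^2g+4r^2g-2rh'(z)\{2(r-d)+e^{-d-r}\}.$$

If $r\le\frac12$, then $h'(z)\ge c$, and the last term is at most $-cr$. If $r>\frac12$, it is at most $Cr^2g$. This proves (3.9).

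*Step 2: reductions.* Write $W_\alpha(z)=1-e^{-z}-\alpha h(z)$, so that $W=W_\alpha(z)$ with $\alpha=A\ell\omega$. By Lemma 3.3, we may assume that

$$W_\alpha(z)>f(z/2).\tag{3.10}$$

Since $1-e^{-z}-f(z/2)\le\min(z,6/z)\le Ch(z)$, this implies $\alpha\le\alpha_0$ for an absolute constant $\alpha_0$. Hence $\ell\omega\le\alpha_0/A$. For large $A$ we then have $|\xi_i|\le\ell^{1/3}\le\frac12$. In particular, (3.10) cannot hold when $k=1$, which starts the induction.

Choose $z_0\in(0,\frac12)$ such that

$$|W_\beta(x)-(1-\beta)x|\le|x|/100\qquad(|x|\le z_0,\ 0\le\beta\le2\alpha_0).\tag{3.11}$$

Fix a smooth nondecreasing $\chi\ge-z_0$ that is constant on $(-\infty,-1]$ and satisfies $\chi(x)=x$ for $x\ge0$. For $|\xi|\le\frac12$, put $z(\xi)=(z-2r\xi)/(1-\xi^2)$ and

$$P(\xi)=e^{-\chi\{z(\xi)\}},\qquad Q(\xi)=(1-\xi^2)^{-3/2}\,\omega\Big(\frac{d-\xi}{\sqrt{1-\xi^2}},\frac r{\sqrt{1-\xi^2}}\Big)\,h[\chi\{z(\xi)\}].$$

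Let $w_i=1-P(\xi_i)-A(\ell-|\xi_i|^3)Q(\xi_i)$. By induction, $q_i\ge w_i$ whenever $\xi_i\le d$.

*Step 3: Taylor remainders.* Let $R_P$ and $R_Q$ be the remainders after the quadratic Taylor polynomials of $P$ and $Q$ at $0$. We claim that

$$|R_P(\xi)|\le C|\xi|^3\Theta,\qquad|R_Q(\xi)|\le C|\xi|^3\omega^{1/2}\Theta,\qquad|Q(\xi)-Q(0)|\le C|\xi|\Theta.\tag{3.12}$$

Put $t=(r+z)/(1+z)$ and $\mu=r|\xi|/(1+z)$. From $2d^2\le z\le2r^2$ we get

$$t\le C\omega^{1/2},\qquad\frac{t+t^2}{1+z}\le C\Theta_0,\qquad\mu^2\le\xi^2\Theta_0,\qquad\mu^3\le C|\xi|^3\omega^{1/2}\Theta_0.\tag{3.13}$$

The function $z(\xi)$ and its first three derivatives are $O(r+z)$. The factor multiplying $h$ in $Q$, and its first three derivatives, are $O(\omega)$. For $1\le j\le3$, the $j$th derivatives of $e^{-\chi(x)}$ and $h\{\chi(x)\}$ are $O\{(1+x^+)^{-1-j}\}$. Also, $|h\{\chi(x)\}|\le C|x|(1+x^+)^{-2}$.

If $\mu\le\frac14$, then $1+z(\xi')^+\ge(1+z)/2$ for $|\xi'|\le|\xi|$. On that range, the $j$th derivatives of $P$ and $Q/\omega$ are at most $C(t+\dots+t^j)/(1+z)$. So (3.12) follows from (3.13).

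If $\mu>\frac14$, then $t|\xi|\le3\mu$. The functions $P$ and $Q/\omega$ are bounded, and each term of their quadratic Taylor polynomials is $O(\mu^2)$. Thus their remainders are $O(\mu^3)$, and $|Q(\xi)-Q(0)|\le C\omega\mu^2$. Again (3.12) follows from (3.13).

Since $\sum\xi_i=d-r$ and $\sum\xi_i^2=1$, the linear and quadratic terms in $\sum\{P(\xi_i)-P(0)\}$ add up to $\mathcal Le^{-z}=0$. For $Q$ they add up to $(\mathcal L+\frac32)(\omega h)$. The terms $-|\xi_i|^3Q(0)$ add up to $-\ell\omega h$. Hence, by (3.9) and (3.12),

$$\sum_i(w_i-W)\ge-C\ell\Theta+A\ell\Theta\,(c-C\ell\omega^{1/2}-C\ell^{1/3}).\tag{3.14}$$

*Step 4: steps that cross the barrier.* Let $\xi_i>d$, so that $q_i=0$. Then $w_i=W_{\alpha_i}(x_i)$, where $x_i\in[-z_0,0]$ and $0\le\alpha_i\le\alpha(1+C\ell^{1/3})\le2\alpha_0$ for large $A$.

If $z<z_0$, then (3.10) and (3.11) give $1-\alpha>0.03$. For large $A$ this implies $1-\alpha_i\ge0.01$, and so $w_i\le0$ by (3.11).

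If $z\ge z_0$, then $2r\xi_i>z$ gives $\mu\ge c$ at $\xi=\xi_i$. Hence $w_i\le C\le C\mu^3\le C|\xi_i|^3\Theta$.

Thus $q_i\ge w_i-C|\xi_i|^3\Theta$ for every $i$. So (3.14) holds with $q_i$ in place of $w_i$. Since $\ell\omega\le\alpha_0/A$, its right-hand side is nonnegative for large $A$. Therefore $q\ge W$. □

**3.4. *Proof of Theorem 2.1.*** We first compactify the set of shapes. Let $\mathcal A$ consist of the sequences with $|a_1|\ge|a_2|\ge\cdots$ and $\sum a_i^2\le1$, with the product topology. It is compact and metrizable. The function $L(a)=\sum|a_i|^3$ is continuous on it, because $|a_i|\le i^{-1/2}$. Finite unit vectors are regarded as points of $\mathcal A$ by reordering and appending zeros.

For $a\in\mathcal A$, put $\sigma^2=1-\sum a_i^2$ and

$$Y_a(t)=\sigma B(t)+\sum_ia_i\{I(U_i\le t)-t\},\qquad M(a)=\tfrac12\sum_j|Y_a(I_j)|,$$

with all ingredients independent. By (3.1), this agrees in law with (2.1) for finite unit vectors. Also, $M(0)$ has the law of $K$.

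**LEMMA 3.5.** *Let $a\in\mathcal A$.*

(i) *The law of $M(a)$ is weakly continuous in $a$, and $P\{M(a)\ge c_0\}\ge c_0$ for an absolute constant $c_0>0$.*

(ii) *If $\phi$ is bounded and strictly decreasing on $[0,\infty)$, then $E\phi\{M(a)\}\le E\phi(\sigma K)$, with strict inequality unless $a=0$.*

(iii) *$\liminf_{y\downarrow0}y^{-2}P\{M(a)\le y\}\ge2/\sigma^2$, where $2/0=\infty$.*

PROOF. (i) The terms with $i>k$ satisfy $\sum_{i>k}|a_i|^3\le k^{-1/2}$. By Lyapunov's theorem, the finite-dimensional laws of $Y_a$ are therefore continuous in $a$. Since $E|Y_a(I_j)|\le(2/3)^j$, so is the law of $M(a)$. Further, $M(a)\ge|Y_a(I_1)|$, which has second moment $1/6$ and bounded fourth moment. Apply the Paley–Zygmund inequality.

(ii) Anderson's (1955) inequality states that translating a centred normal vector cannot increase the probability of a symmetric convex set. Condition on the intervals and the $U_i$, apply it to $\ell^1$ balls in finitely many coordinates, and pass to the limit. It follows that $M(a)$ is stochastically at least $\sigma K$. If $a\ne0$, then $E|Y_a(I_j)|>\sigma E|B(I_j)|$, so the two laws differ.

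(iii) Condition on $p_1=1-u$. Since the increments sum to zero,

$$M(a)=\max\Big\{\sum_{j\ge2}Y_a(I_j)^+,\ \sum_{j\ge2}Y_a(I_j)^-\Big\}.$$

Over an interval of length $t$, the increment of $Y_a-\sigma B$ has absolute mean at most

$$2t\sum_{i\le k}|a_i|+\Big(t\sum_{i>k}a_i^2\Big)^{1/2}$$

for every $k\ge0$. That mean is therefore at most $t^{1/2}$, and is $o(t^{1/2})$ as $t\to0$. Let $w$ be a Brownian motion, and put

$$Z_T=\max\Big\{\sup_{[0,T]}w,\ \sup_{[0,T]}w-w(T)\Big\}.$$

Dominated convergence and (3.1) show that the conditional law of $u^{-1/2}M(a)$ tends to that of $\sigma Z_1$ as $u\to0$. Substituting $u=Ty^2$ and applying Fatou's lemma,

$$\liminf_{y\downarrow0}y^{-2}P\{M(a)\le y\}\ge\int_0^\infty P(\sigma Z_T<1)\,dT.$$

The two variables defining $Z_T$ have joint density $2(x+x')(2\pi T^3)^{-1/2}e^{-(x+x')^2/(2T)}$ for $x,x'>0$. Its integral over $T$ is $2$. So the right-hand side equals $2/\sigma^2$. □

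PROOF OF THEOREM 2.1. *Step 1: test functions.* Put $\theta_0=c_0/10$. For $\theta>0$ and $\theta\ge1$, respectively, define

$$\phi_\theta(x)=\theta^{-1}\{(1+\theta)^2e^{-2\theta x^2}-1\},\qquad\psi_\theta=\phi_\theta-\phi_{\theta_0}.$$

Since $2K^2$ is standard exponential, $E\phi_\theta(sK)=(2+\theta-s^2)/(1+\theta s^2)$, and

$$E\psi_\theta(sK)=\frac{(\theta-\theta_0)(1-s^2)^2}{(1+\theta s^2)(1+\theta_0s^2)},\qquad\kappa_\theta\equiv-E\psi_\theta'(K)=\sqrt{2\pi}\big(\sqrt{1+\theta}-\sqrt{1+\theta_0}\big).\tag{3.15}$$

Both expressions are nonnegative and nondecreasing in $\theta$, and $\kappa_1>0$. Put

$$e_\theta(s,a)=E\psi_\theta\{sM(a)\},\qquad\bar e_\theta=\min(e_\theta,1),\qquad\rho(s,a)=L(a)+\min\{(s-1)^2,1\}.$$

We have $\psi_\theta(x)\ge\theta_0^{-1}(1-e^{-2\theta_0x^2})-4$. By Lemma 3.5(i), $\bar e_\theta=1$ whenever $s$ exceeds an absolute constant. Hence $\bar e_\theta$ and $\rho$ extend continuously to the compact space $\Omega=[0,\infty]\times\mathcal A$. The only zero of $\rho$ is $(1,0)$. Let $\Omega_n$ be the set of pairs with $s<\infty$ and $a$ a unit vector of $n$ entries summing to zero.

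*Step 2: three properties.* First, for all $\theta\ge1$,

$$\bar e_\theta\ge-C\rho\quad\text{on the closure of }\textstyle\bigcup_n\Omega_n.\tag{3.16}$$

By continuity it suffices to consider $\Omega_n$. If $s\notin[\frac12,2]$, use $\psi_\theta\ge-4$ and $\rho\ge\frac14$. Otherwise, Theorem 2.3 and integration by parts give

$$E\phi_\theta\{sM(a)\}-E\phi_\theta(sK)\ge-CL\,\frac{(1+\theta)^2}\theta\int_0^\infty y^2\cdot4\theta s^2ye^{-2\theta s^2y^2}dy\ge-CL,$$

uniformly in $\theta$. Theorem 2.2 gives $E\phi_{\theta_0}\{sM(a)\}\le E\phi_{\theta_0}(sK)+CL$. Now (3.16) follows from (3.15).

Second,

$$\liminf_{\theta\to\infty}\bar e_\theta(s,a)>0\quad\text{whenever }\rho(s,a)>0.\tag{3.17}$$

This is clear for $s=0$ and $s=\infty$. Otherwise put $t=s^2\sigma^2$. Lemma 3.5(iii) gives $\liminf E\phi_\theta\{sM(a)\}\ge1/t$, which settles the case $t=0$. For $t>0$, Lemma 3.5(ii) gives

$$\liminf_{\theta\to\infty}e_\theta(s,a)\ge\frac1t-\frac{2+\theta_0-t}{1+\theta_0t}=\frac{(1-t)^2}{t(1+\theta_0t)}.$$

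The inequality is strict if $a\ne0$. If $a=0$, then $t=s^2\ne1$. This proves (3.17).

Third, there are an absolute constant $c_1>0$ and numbers $\varepsilon_\theta>0$ such that, for all $n$,

$$e_\theta-\frac{\kappa_\theta}{6\sqrt n}\ge c_1\rho\quad\text{on }\Omega_n\cap\{\rho\le\varepsilon_\theta\}.\tag{3.18}$$

Indeed, for $s$ near $1$, Theorem 2.2 gives

$$e_\theta(s,a)=E\psi_\theta(sK)+\kappa_\theta b(a)+O(L|s-1|+L^{41/40}),$$

with a constant depending only on $\theta$. The first term is at least $c(s-1)^2$. By Theorem 2.2(ii),

$$b(a)\ge\frac23\cdot\frac1{\pi\sqrt n}+\frac13\cdot\frac L{32}\ge\frac1{6\sqrt n}+\frac L{96}.$$

This proves (3.18).

*Step 3: conclusion.* Given a sample with distinct values, both $\Delta$ and $E^*\rho$ are determined by $n$ and the conditional law of $(s,a)$. If the theorem is false, there is therefore a sequence of sample sizes $n$, and laws $Q_n$ on $\Omega_n$, along which

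$$\Delta=o(m_n),\qquad m_n=\int\rho\,dQ_n\ge n^{-1/2}.$$

Every sequence with sum zero has a cyclic shift whose partial sums are all nonpositive. Hence $P^*(D^*=0)\ge1/n$, whereas $D>0$ almost surely. So $\Delta\ge1/n$, and since $m_n\le2$ we must have $n\to\infty$. Pass to a subsequence along which the probability measures $\rho\,dQ_n/m_n$ converge weakly on $\Omega$, to $\Pi$ say.

Fix $\theta\ge1$. The function $\psi_\theta$ has bounded variation, so $\int e_\theta\,dQ_n=E\psi_\theta(D)+O(\Delta)$. By Theorem 2.2 and (3.15), $E\psi_\theta(D)=\kappa_\theta/(6\sqrt n)+o(n^{-1/2})$. Thus

$$\int\Big(e_\theta-\frac{\kappa_\theta}{6\sqrt n}\Big)dQ_n=o(m_n).$$

Take $0<\varepsilon\le\varepsilon_\theta$ with $\Pi(\rho=\varepsilon)=0$. Split the integral at $\rho=\varepsilon$ and use (3.18), noting that $n^{-1/2}Q_n(\rho>\varepsilon)=o(m_n)$. Dividing by $m_n$ and passing to the limit gives

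$$0\ge c_1\Pi(\rho\le\varepsilon)+\int_{\rho>\varepsilon}\frac{\bar e_\theta}\rho\,d\Pi.$$

By (3.16), the integrand is bounded below on the support of $\Pi$, uniformly in $\theta$. Let $\varepsilon\to0$ and then $\theta\to\infty$. Fatou's lemma yields

$$0\ge c_1\Pi(\rho=0)+\int_{\rho>0}\frac{\liminf_{\theta\to\infty}\bar e_\theta}\rho\,d\Pi.$$

Since $\Pi$ is a probability measure, (3.17) makes the right-hand side strictly positive. This contradiction proves the theorem. □
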